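\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\defeq}{\triangleq}

\title{An Elementary Proof of the Extrapolation of Additive Models\\ to Unseen Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The correlations between features often change after a model is trained. Dong and Ma (2022) proved that additive models $f(x)=\sum_{i=1}^k f_i(x_i)$ tolerate such a change: for standardized Gaussian features with fixed marginals, the squared error grows by a factor of at most $k/\lmin$, where $\lmin$ is the smallest eigenvalue of the training covariance. They treat scalar features and two blocks of features separately, by diagonalizing Gaussian kernels. This paper gives one short proof of both results, which works for any number of blocks. We split independent noise off the features and condition on what remains. This reduces the theorem to a known fact about a single random walk, which we prove with one application of Jensen's inequality. The argument needs no Hermite polynomials, no derivatives, and no approximation of the functions $f_i$.
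\end{abstract}

\section{Introduction}\label{sec:intro}

A deployed model may meet familiar feature values in unfamiliar combinations. For example, two populations of patients may have the same distribution of age and the same distribution of blood pressure, while the two quantities are related differently in each. The density ratio between the target distribution $Q$ and the source distribution $P$ can then be unbounded.

\citet{dong2022} showed that additive models $f(x)=\sum_{i=1}^k f_i(x_i)$, with arbitrary nonlinear components, still extrapolate under such a shift. Suppose that the features are Gaussian and standardized, have covariance $\Sigma_P$ under $P$, and have the same marginals under $Q$. Their main result is that any two additive models $f,g$ satisfy
\begin{align}\label{equ:intro}
\E_Q[(f-g)^2]\le \frac{k}{\lmin(\Sigma_P)}\,\E_P[(f-g)^2].
\end{align}
They prove it for $k$ pairwise Gaussian scalars (their Theorem 3.2) and for $k=2$ jointly Gaussian vectors (their Theorem 3.3).

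The difficulty is to show that the components of a model cannot nearly cancel on $P$. Existing proofs of this fact use Hermite expansions, Gaussian calculus, or the central limit theorem (see Section~\ref{sec:related}). This paper asks:
\begin{center}
\textit{Can we rule out cancellation by using only independence and conditional expectation?}
\end{center}

We show that we can, with no loss in the constant (Theorem~\ref{thm:main}). If $\Sigma_P\succeq\lambda I$, then each feature contains \emph{private noise} of variance $\lambda$, independent of everything else. The fluctuation that this noise causes in $f_i$ cannot be canceled by the other components. It also makes up at least a $\lambda$ fraction of the variance of $f_i$. Indeed, we can view $x_i$ as the endpoint of a random walk whose last steps are the private noise, and when the steps are revealed in order, each explains at least as much variance as the one before.

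The dimension of $x_i$ plays no role in this argument. Hence it also covers $k\ge3$ vector-valued features, where \citet{dong2022} note that their technique fails. The complete proof consists of Appendices~\ref{app:reduction}, \ref{app:main} and~\ref{app:helper}, and takes about a page. We also recover their results for discrete features (Theorem~\ref{thm:discrete}), and check that the constant in Eq.~\eqref{equ:intro} is optimal (Proposition~\ref{prop:lower}).

\section{Problem Setup}\label{sec:setup}

The input $x=(x_1,\dots,x_k)$ consists of $k$ blocks. We write $P_i$ and $Q_i$ for the laws of $x_i$ under $P$ and $Q$. The model class is
\[
\calF=\Big\{\textstyle\sum_{i=1}^k f_i(x_i): f_i\text{ is measurable and }\E_P[f_i(x_i)^2]<\infty\text{ for all }i\Big\}.
\]
Following \citet{dong2022}, we study the error ratio
\begin{align}\label{equ:tau}
\tau(P,Q,\calF)\defeq\sup_{f,g\in\calF}\frac{\E_Q[(f-g)^2]}{\E_P[(f-g)^2]}=\sup_{f\in\calF}\frac{\E_Q[f^2]}{\E_P[f^2]},
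\end{align}
where the equality holds because $\calF$ is a linear space. Throughout, $B$ is a finite constant such that $Q_i\le BP_i$ as measures for every $i$. Matching marginals correspond to $B=1$.

The next proposition removes $Q$ from the problem.

\begin{proposition}\label{prop:reduction}
Let $0<\lambda\le k$. Suppose that for all $f_1\in L^2(P_1),\dots,f_k\in L^2(P_k)$,
\begin{align}\label{equ:key}
\Var_P\Big(\sum_{i=1}^k f_i(x_i)\Big)\ge\lambda\sum_{i=1}^k\Var_P(f_i(x_i)).
\end{align}
Then $\tau(P,Q,\calF)\le kB/\lambda$.
\end{proposition}
The proof is an application of the Cauchy--Schwarz inequality, given in Appendix~\ref{app:reduction}.

\paragraph{Additional notations.} We write $[n]=\{1,\dots,n\}$. The eigenvalues of a symmetric matrix $M$ are $\lmin(M)=\lambda_1(M)\le\lambda_2(M)\le\cdots$, counted with multiplicity. Gaussian distributions may be degenerate. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, so the theorems below need proof only when the eigenvalue in the denominator is positive.

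\section{Main Results}\label{sec:results}

It remains to verify Eq.~\eqref{equ:key}. Section~\ref{sec:discrete} does so for discrete features as a warm-up. Section~\ref{sec:gaussian} contains the main theorem and can be read independently.

\subsection{Discrete Features}\label{sec:discrete}

Let $x_i$ take values in $[r_i]$, each with positive probability under $P$. Define the matrix $\bar K_P$, indexed by pairs $(i,t)$ with $i\in[k]$ and $t\in[r_i]$, by
\[
[\bar K_P]_{(i,t),(j,s)}=\frac{P(x_i=t,\,x_j=s)}{\sqrt{P_i(t)P_j(s)}}.
\]
For $k=2$, this is the normalized signless Laplacian of the bipartite graph with edge weights $P$.

\begin{theorem}[{\citealp[Theorems 3.1 and A.1]{dong2022}}]\label{thm:discrete}
For every distribution $Q$ on $[r_1]\times\cdots\times[r_k]$,
\[
\tau(P,Q,\calF)\le\frac{k}{\lambda_k(\bar K_P)}\max_{i\in[k],\,t\in[r_i]}\frac{Q_i(t)}{P_i(t)}.
\]
\end{theorem}
Here $\bar K_P$ already acts on arbitrary functions of the features, so Eq.~\eqref{equ:key} is a bound on a Rayleigh quotient. The details are in Appendix~\ref{app:discrete}.

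\subsection{Gaussian Features of Arbitrary Dimensions}\label{sec:gaussian}

For Gaussian features, the covariance matrix controls all additive models, although it is defined through linear functions alone.

\begin{theorem}\label{thm:main}
Let $x_i\in\R^{d_i}$ for $i\in[k]$. Suppose that under $P$, each $x_i$ has law $\calN(0,I_{d_i})$ and each pair $(x_i,x_j)$ is jointly Gaussian. Let $\Sigma_P=\E_P[xx^\top]$. Then for every distribution $Q$ with $Q_i\le BP_i$ for all $i\in[k]$,
\begin{align}\label{equ:main}
\tau(P,Q,\calF)\le\frac{kB}{\lmin(\Sigma_P)}.
\end{align}
\end{theorem}

Taking $k=2$ and $B=1$ gives Theorem 3.3 of \citet{dong2022}. Taking $d_1=\dots=d_k=1$ and $B=1$ gives their Theorem 3.2. That theorem allows general means and variances, and is stated in terms of the covariance of the standardized features. This makes no difference, because an invertible affine change of each $x_i$ maps additive models bijectively to additive models and so preserves $\tau$. Note that Theorem~\ref{thm:main} does not require $Q$ to be Gaussian.

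\paragraph{Proof sketch of Theorem~\ref{thm:main}.} Eq.~\eqref{equ:key} involves only pairs of blocks, so we may take $x$ to be jointly Gaussian. For $0<\lambda\le\lmin(\Sigma_P)$, write $x=y+z$ with independent $y\sim\calN(0,\Sigma_P-\lambda I)$ and $z\sim\calN(0,\lambda I)$. Given $y$, the blocks are independent, so the conditional variances of the $f_i(x_i)$ add up.

We then need each $f_i(x_i)$ to keep, on average, a $\lambda$ fraction of its variance after conditioning. If $\lambda=m/n$, then $x_i$ is a sum of $n$ i.i.d.\ steps, and $z_i$ is the sum of the last $m$. Revealing the steps in order splits the variance of $f_i(x_i)$ into $n$ contributions. By symmetry and Jensen's inequality these are nondecreasing, so the last $m$ account for at least $m/n$ of the total (Lemma~\ref{lem:walk}). Appendix~\ref{app:main} gives the full proof.

\paragraph{Remarks.} Gaussianity serves only to produce the splitting $x=y+z$, and other distributions split in the same way. For example, let $x_i=\sum_{A\ni i}N_A$, where the $N_A$, $A\subseteq[k]$, are independent Poisson counts. Suppose that $\E[N_{\{i\}}]\ge\lambda\E[x_i]$ for all $i$, where $\lambda=m/n\in(0,1]$. We can split from $N_{\{i\}}$ an independent Poisson count $z_i$ of mean $\lambda\E[x_i]$. The same proof, with Poisson steps of mean $\E[x_i]/n$, gives $\tau\le kB/\lambda$.

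\section{Lower Bounds}\label{sec:lower}

Our proof discards all the variance that is explained by $y$. The following proposition shows that this costs nothing in the worst case.

\begin{proposition}\label{prop:lower}
For every $k\ge2$ and $\lambda\in(0,1]$, there are Gaussian distributions $P,Q$ on $\R^k$ with $\calN(0,1)$ marginals such that $\lmin(\Sigma_P)=\lambda$ and $\tau(P,Q,\calF)=k/\lambda$.
\end{proposition}
In the construction (Appendix~\ref{app:lower}), the features partly cancel each other on $P$ and coincide on $Q$.

\section{Related Works}\label{sec:related}

The closest work is \citet{dong2022}, to whom the extrapolation theorems are due. Their Gaussian proofs use the completeness of the Hermite functions and the eigenfunction expansion of the Gaussian kernel. They then use the Schur product theorem for scalar features, and a singular value decomposition with tensor-product bases for two blocks. Proposition~\ref{prop:reduction} condenses the Cauchy--Schwarz and centering steps of their two-block proof.

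The Gaussian variance inequality~\eqref{equ:key} is also known, and we claim only a simpler route to it. For scalar features, the shortest earlier proofs that we know are those of \citet[Corollary 1]{guo2022} and \citet[Section 4]{chatterjee2014}. The former uses the completeness of the Hermite polynomials, the formula for their correlations, and a spectral bound for Schur powers. The latter uses a Gaussian covariance identity for smooth functions, followed by approximation in $L^2$. For vector blocks, the inequality follows from a second-order expansion of the reverse H\"older inequality of \citet[Theorem 1(ii)]{chen2015}, whose proofs use Gaussian integration by parts or the Ornstein--Uhlenbeck semigroup.

For $k=2$, the inequality is equivalent to the maximal correlation theorem of \citet{gebelein1941} and \citet{lancaster1957}; see \citet{nourdin2019} for a proof of the vector version. \citet{chang2024} give a probabilistic proof for two scalars through tensorization, the central limit theorem, and lower semicontinuity. They also treat L\'evy processes through It\^o's representation theorem. In comparison with all these arguments, ours uses only that a Gaussian law is determined by its mean and covariance, and that marginals and independent sums of Gaussians are Gaussian. Its only limit is the approximation of one real number by rationals.

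Both of our ingredients have precedents. Splitting a multiple of the identity off a Gaussian covariance is a standard device. Lemma~\ref{lem:walk} is the inequality of \citet{dembo2001}, who proved it with the Efron--Stein decomposition. The idea of proving such inequalities by comparing successive increments comes from work on their entropy analogues \citep[see][and Section 4.1 of \citealp{beigi2018}]{kamath2015}. Our contribution is to observe that the splitting reduces the whole theorem to this lemma. We have not seen this derivation elsewhere.

\section{Conclusions}\label{sec:conclusions}

Additive models extrapolate from well-conditioned Gaussian data because each feature carries private noise, and no function of that feature can suppress the noise's share of the variance. This explanation yields the optimal constant for any number of blocks. We end with two questions.
\begin{enumerate}
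\item Does a similar conditioning argument give sharp bounds when the components depend on overlapping sets of features?
\item For Gaussian $Q$ with matching marginals, the upper bounds of \citet{guo2022} and \citet{chen2015} allow the factor $k$ to be replaced by the largest eigenvalue of the covariance of $Q$. Does this refinement have an equally short proof by conditioning?
\end{enumerate}

\appendix

\section{Missing Proofs}

\subsection{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}
\begin{proof}
Let $f=\sum_i f_i\in\calF$. By moving constants between the components, we may assume that each $f_i$ has mean $\mu=\E_P[f]/k$ under $P$. Then
\[
\E_Q[f^2]\le k\sum_{i=1}^k\E_Q[f_i^2]
\le kB\Big(\sum_{i=1}^k\Var_P(f_i)+k\mu^2\Big)
\le\frac{kB}{\lambda}\big(\Var_P(f)+k^2\mu^2\big)
=\frac{kB}{\lambda}\E_P[f^2].
\]
The first inequality is Cauchy--Schwarz, the second uses $Q_i\le BP_i$, and the third uses Eq.~\eqref{equ:key} and $\lambda\le k$.
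\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}
\begin{proof}
Identify a tuple $(f_1,\dots,f_k)$ with the vector $w$ given by $w_{(i,t)}=\sqrt{P_i(t)}f_i(t)$. Then $w^\top\bar K_Pw=\E_P[(\sum_if_i)^2]$ and $\|w\|_2^2=\sum_i\E_P[f_i^2]$, so $0\preceq\bar K_P\preceq kI$. The tuples of constants that sum to zero form a $(k-1)$-dimensional subspace of the kernel of $\bar K_P$. A tuple of mean-zero functions is orthogonal to this subspace, and hence satisfies $w^\top\bar K_Pw\ge\lambda_k(\bar K_P)\|w\|_2^2$. Centering does not change variances, so Eq.~\eqref{equ:key} holds with $\lambda=\lambda_k(\bar K_P)\le k$. Now apply Proposition~\ref{prop:reduction} with $B=\max_{i,t}Q_i(t)/P_i(t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix a rational $\lambda=m/n$ with $0<\lambda\le\lmin(\Sigma_P)$. Since $\Sigma_P$ has unit diagonal, $\lambda\le1$. It suffices to prove Eq.~\eqref{equ:key}, because we can then apply Proposition~\ref{prop:reduction} and let $\lambda\uparrow\lmin(\Sigma_P)$.

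Both sides of Eq.~\eqref{equ:key} depend only on the laws of the pairs $(x_i,x_j)$, which are the same under $P$ and under $\calN(0,\Sigma_P)$. So we may take
\[
x=y+z,\qquad\text{with independent } y\sim\calN(0,\Sigma_P-\lambda I)\text{ and } z\sim\calN(0,\lambda I).
\]
For $f=\sum_if_i$ we then have
\[
\Var(f(x))\;\ge\;\E\big[\Var(f(x)\mid y)\big]
\;=\;\sum_{i=1}^k\E\big[\Var(f_i(x_i)\mid y_i)\big]
\;\ge\;\lambda\sum_{i=1}^k\Var(f_i(x_i)).
\]
The first step is the law of total variance. The second holds because, given $y$, the blocks $x_i$ are independent with laws $\calN(y_i,\lambda I_{d_i})$. For the third, note that $y_i\sim\calN(0,\frac{n-m}{n}I_{d_i})$ and $z_i\sim\calN(0,\frac mnI_{d_i})$ are independent. Hence $(y_i,x_i)$ has the same law as $(S_{n-m},S_n)$, where $S_t$ is a random walk with steps $\calN(0,\frac1nI_{d_i})$, and Lemma~\ref{lem:walk} applies with $g=f_i$.
\end{proof}

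\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
Let $P=\calN(0,\Sigma_P)$, where $\Sigma_P$ has unit diagonal and off-diagonal entries $-\frac{1-\lambda}{k-1}$. The all-ones vector has eigenvalue $\lambda$, and every other eigenvalue is $1+\frac{1-\lambda}{k-1}\ge\lambda$. Let $Q$ be the law of $(\zeta,\dots,\zeta)$ with $\zeta\sim\calN(0,1)$. For $f(x)=\sum_ix_i$ we have $\E_P[f^2]=k\lambda$ and $\E_Q[f^2]=k^2$. Thus $\tau\ge k/\lambda$, and Theorem~\ref{thm:main} gives equality.
\end{proof}

\section{Helper Lemma}\label{app:helper}

\begin{lemma}[\citealp{dembo2001}]\label{lem:walk}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ random vectors, and let $S_t=\xi_1+\dots+\xi_t$ with $S_0=0$. If $\E[g(S_n)^2]<\infty$, then for every $m\in[n]$,
\[
\E\big[\Var(g(S_n)\mid S_{n-m})\big]\ge\frac mn\Var(g(S_n)).
\]
\end{lemma}
\begin{proof}
Let $G=g(S_n)$, $M_t=\E[G\mid\xi_1,\dots,\xi_t]$, and $a_t=\E[(M_t-M_{t-1})^2]$. (Conditioning on an empty list means taking the expectation.) By independence, $M_t$ is a function of $S_t$, so $M_t=\E[G\mid S_t]$. Since martingale increments are orthogonal,
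\[
\Var(G)=\sum_{t=1}^na_t,\qquad
\E\big[\Var(G\mid S_{n-m})\big]=\E[(M_n-M_{n-m})^2]=\sum_{t=n-m+1}^na_t.
\]
It therefore suffices to show that $a_t\le a_{t+1}$ for $1\le t<n$. Averaging $M_{t+1}-M_t$ over $\xi_1$ gives, by independence,
\[
\E[M_{t+1}-M_t\mid\xi_2,\dots,\xi_n]=\E[G\mid\xi_2,\dots,\xi_{t+1}]-\E[G\mid\xi_2,\dots,\xi_t].
\]
The left side has second moment at most $a_{t+1}$ by Jensen's inequality. The right side is $M_t-M_{t-1}$ with the steps taken in the order $\xi_2,\dots,\xi_n,\xi_1$. This reordering changes neither $G$ nor the joint law of the steps, so the right side has second moment $a_t$.
\end{proof}

\end{document}
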